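# How reliable is the MLE? Optimal constants and matching conditions for localization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximum likelihood localization of a single source from sampled convolution measurements in white Gaussian noise. Munier, Soubies and Weiss gave sufficient conditions and necessary conditions on the noise level for reaching a prescribed precision. Their conditions differ by powers of two condition numbers, $\kappa$ and $\theta$. Under the same hypotheses, we prove a fully explicit sufficient condition in which $\theta$ disappears and the dependence on $\kappa$ drops from linear to $\sqrt{\ln\kappa}$. We show that it is optimal, including its leading constant. This constant is an explicit function of $\kappa$, which rises from the Cramér-Rao value $1$ at $\kappa=1$ to $2$ at $\kappa=\pi/2$. We then attach a critical noise level to each kernel. Above a logarithmic signal-to-noise ratio, and with some slack in the precision, it gives necessary and sufficient conditions that agree up to a numerical factor.

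## 1. Introduction

A source located at $\bar x\in\mathbb R^D$ is observed through a kernel $h$ at sampling points $Z=(z_1,\dots,z_M)$. The data are
$$y=h(Z-\bar x)+\varepsilon,\qquad \varepsilon=\sigma g,\qquad g\sim\mathcal N(0,\mathrm{Id}),$$
where $h(Z-x)=(h(z_m-x))_{m\le M}$. Let $\mathcal B_t$ be the closed ball of radius $t$ around $\bar x$, and let $\Omega\subseteq\mathcal B_R$ be a compact convex search domain containing $\bar x$. For $\nu\in\mathbb R^M$, set
$$s(x)=h(Z-x)-h(Z-\bar x),\qquad \ell_\nu(x)=\tfrac12\|s(x)-\nu\|^2 .$$
The maximum likelihood estimator (MLE) $\hat x$ is any measurable minimizer of $\ell_\varepsilon$ over $\Omega$. We ask how large $\sigma$ can be if
$$P(r)=\mathbb P(\|\hat x-\bar x\|>r)$$
is to remain small.

**Applications.** In single molecule microscopy, the answer determines the precision that can be certified and guides the design of the point spread function $h$. The same question arises in time-delay estimation.

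**The known conditions and their limits.** Let $L$ be a Lipschitz constant of $s$, let $\Lambda$ be the diameter of its range, and suppose that $\|s(x)\|\ge\mu\min(\|x-\bar x\|,R_\mu)$. Put $\kappa=L/\mu$, $\theta=\Lambda/(\mu R_\mu)$ and $R_L=\Lambda/L$. The main theorem of Munier, Soubies and Weiss [14, Thm. 4.1] gives $P(r)\le e^{-\rho^2/2}$ when
$$\begin{aligned}
\mu r&\ge4\kappa\sigma\Big(c\sqrt D+\sqrt{\rho^2+2\ln I}\Big),\\
\mu R_\mu&\ge2\theta\sigma\Big(c\sqrt{D\ln(3R/R_L)}+\sqrt{\rho^2+2\ln I}\Big).
\end{aligned}\tag{1}$$
Here $c$ is an unspecified constant and $I$ diverges slowly as $r\to0$. The necessary conditions in [14, Thm. 4.2] differ from (1) by factors of order $\kappa^4$ and $\theta^3$; see [14, (22)–(23)].

**Contributions and outline.** Section 3 introduces two tools, Section 4 states the results, and the appendices contain the proofs. Our conclusions are the following.

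(i) Conditions (1) can be replaced by
$$\begin{aligned}
\mu r&\ge2\sigma\Big(\sqrt{\rho^2+2D\ln\kappa}+2\sqrt D\Big),\\
\mu R_\mu&\ge2\sigma\Big(\sqrt{\rho^2+2D\ln(\kappa R/R_\mu)}+2\sqrt D\Big).
\end{aligned}\tag{2}$$

(ii) To leading order, the factor $2$ in the first line can be lowered to an explicit number $\gamma(\kappa)\in[1,2]$. After this change, neither condition can be improved by any constant factor (Theorems 4.1 and 4.2).

(iii) For a given kernel, the admissible noise level is governed by a deterministic margin and a Gaussian width. The resulting necessary and sufficient conditions match without any factor $\kappa$ or $\theta$ (Theorem 4.3 and Corollary 4.1).

**Notation.** All norms are Euclidean and $\Phi$ is the standard normal distribution function. We write
$$d(x,x')=\|s(x)-s(x')\|,\qquad U_r=\Omega\setminus\mathcal B_r,\qquad A(b)=\big[e(1+b^2/D)\big]^{D/2}.$$
Throughout the paper we assume that
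$$d(x,x')\le L\|x-x'\|\qquad\text{for all }x,x'\in\Omega.\tag{3}$$

## 2. A short review of earlier bounds

**Lower bounds and approximations.** The Cramér-Rao and Ziv-Zakai bounds [4] limit the mean square error from below. Approximations of the error of the MLE in the threshold region are developed, for instance, in [12]. These results do not certify a precision.

**Deviation inequalities.** Exponential bounds for nonlinear least squares are classical [10, 16], and local entropy methods [1] lead to a logarithmic dependence on Lipschitz constants. We therefore claim no novelty for the mere presence of a logarithm in (2). Finite-sample expansions such as [17] recover the Cramér-Rao behavior when the likelihood is close to quadratic.

The closest general result is that of Golubev and Spokoiny [7]. They bound exponential moments of a rate function evaluated at $\hat x$. In our model, this function is $\|s(x)\|^2/(8\sigma^2)$. It comes from comparing $\hat x$ with $\bar x$ alone, and it is four times smaller than the true exponent even for a linear model. Proposition 3.1 below uses all competitors at once.

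**Two-sided results and Gaussian tools.** When $s(\Omega)$ is convex, Gaussian widths characterize the prediction error $\|s(\hat x)\|$ [3, 15]. Here $s(\Omega)$ is not convex and the error is measured on the location.

We rely on Mourtada's comparison theorem for the Wills functional, or Shtarkov integral [13, Thm. 4.1], and prove the weighted form that we need. Grünwald and Mehta [8] used Shtarkov integrals to bound the risk of estimators. The margin of Section 4 is the reliability index of Hasofer and Lind [9], and the width is the mean supremum of a ratio-type process [6].

## 3. Preliminary facts

### 3.1. The cost of moving the minimizer

For $N>0$ and $x\in\Omega$, define
$$\zeta(\nu,x)=2\ell_\nu(x)-2\min_\Omega\ell_\nu,\qquad J_N(x)=\min_{\nu\in\mathbb R^M}\big\{\|\nu\|^2+N\zeta(\nu,x)\big\}.$$
Thus $J_N(x)$ is a penalized version of the least noise energy that makes $x$ a minimizer. It is nondecreasing in $N$. Since $\zeta(\nu,x)\ge\|s(x)-\nu\|^2-\|\nu\|^2$ and $\zeta(s(x),x)=0$, we have
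$$J_{1/2}(x)\ge\tfrac14\|s(x)\|^2,\qquad J_N(x)\le\|s(x)\|^2.\tag{4}$$

**Proposition 3.1.** *For all $N,t>0$,*
$$\mathbb E\exp\left(\frac{J_N(\hat x)}{2\sigma^2}-\frac{D\|\hat x-\bar x\|^2}{2t^2}\right)\le\left(1+\frac{N^2L^2t^2}{D\sigma^2}\right)^{D/2}.$$

*Proof.* See Appendix A. □

### 3.2. An extremal problem for curves

Let $K\ge1$. Consider Lipschitz curves $c$ from $[0,1]$ to a Euclidean space, with $c(0)=0\ne c(1)$ and speed at most $K\|c(1)\|$. Define
$$\gamma(K)=\sup\frac{\|c(1)\|}{\|\nu\|},$$
where the supremum runs over all such curves and all $\nu$ for which $c(1)$ is a nearest point of the curve to $\nu$. The function $\gamma$ is nondecreasing and takes values in $[1,2]$.

For $\varphi\in(0,\pi]$, set
$$\lambda=\max\left(0,\frac{\varphi\sin\varphi+\cos\varphi-1}{\sin\varphi-\varphi\cos\varphi}\right),\qquad \chi=\sqrt{(\lambda+\sin\varphi)^2+(1-\cos\varphi)^2},\qquad K_\varphi=\frac{\lambda+\varphi}{\chi}.$$
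The map $\varphi\mapsto K_\varphi$ is continuous, $K_\pi=\pi/2$, and $1<K_\varphi\le\varphi/\sin\varphi$. Every $K\in(1,\pi/2)$ therefore equals some $K_\varphi$. We fix such a $\varphi$ and put $N(K)=1+\lambda\cot(\varphi/2)$. For $K\ge\pi/2$, we put $N(K)=1/2$. The function $N$ is bounded on $[K_0,\infty)$ for each $K_0>1$.

**Proposition 3.2.** *We have*
$$\gamma(K_\varphi)=\frac{\chi}{\sqrt{1+\lambda^2}}.$$
*The function $\gamma$ is continuous, $\gamma(1)=1$, and $\gamma(K)=2$ for $K\ge\pi/2$. Moreover, for $K>1$ and $x\in\Omega$,*
$$L\|x-\bar x\|\le K\|s(x)\|\quad\Longrightarrow\quad J_{N(K)}(x)\ge\frac{\|s(x)\|^2}{\gamma(K)^2}.\tag{5}$$

*Proof.* See Appendix B. □

For example, $\gamma(1.15)\approx1.62$, and $\gamma(K)-1\sim\frac43\sqrt{K-1}$ as $K\downarrow1$. The extremal curve is a segment followed by a circular arc. Such shortest paths around a ball are familiar from the study of Gromov's distortion [5].

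## 4. Main results

### 4.1. Assumptions and geometric quantities

The first two theorems use the growth condition [14, (11)].

**Assumption 4.1.** *There are $0<\mu\le L$ and $R_\mu>0$ such that $\|s(x)\|\ge\mu\min(\|x-\bar x\|,R_\mu)$ on $\Omega$.*

At one point we use its two-sided version, which is the hypothesis of [14, Thm. 4.2]:
$$d(x,x')\ge\mu\min(\|x-x'\|,R_\mu)\qquad\text{for all }x,x'\in\Omega.\tag{6}$$

The third theorem involves quantities specific to the kernel. When $U_r\ne\emptyset$ and $\delta(r)=\inf_{U_r}\|s\|$ is positive, define the *margin* and the *width*
$$m(r)=\inf\{\|\nu\|:\ell_\nu\text{ has a minimizer in }U_r\},\qquad w(r)=\mathbb E\sup_{x\in U_r}\frac{\langle g,s(x)\rangle}{\|s(x)\|^2}.$$
Minimizers are always taken over $\Omega$. Note that $\delta(r)/2\le m(r)\le\delta(r)$. For $\rho>0$, the *critical noise level* is
$$\sigma_c(r)=\min\left(\frac{m(r)}{\rho},\frac1{2w(r)}\right).$$

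### 4.2. Statements

**Theorem 4.1 (Sufficient conditions).** *Let Assumption 4.1 hold. Let $\rho,r>0$, and choose $K>1$ with $K\ge\kappa$. Suppose that*
$$\mu r\ge\gamma(K)\,\sigma\Big(\sqrt{\rho^2+2D\ln\big(N(K)\gamma(K)\kappa\big)}+2\sqrt D\Big),\tag{Cond$_1$}$$
$$\mu R_\mu\ge2\sigma\Big(\sqrt{\rho^2+2D\ln(\kappa R/R_\mu)}+2\sqrt D\Big).\tag{Cond$_2$}$$
*Then $P(r)\le e^{-\rho^2/2}$. The first condition can be omitted if $r\ge R_\mu$, and the second if $R\le R_\mu$.*

The proof is in Appendix C. The choice $K=\max(\kappa,\pi/2)$ gives (2).

To express optimality, set
$$\rho_1=\sqrt{\rho^2+2D\ln\kappa},\quad \rho_2=\sqrt{\rho^2+2D\ln\frac{\kappa R}{R_\mu}},\qquad \sigma_1=\frac{\mu r}{\gamma(\kappa)\rho_1},\quad \sigma_2=\frac{\mu R_\mu}{2\rho_2}.$$
The index $2$ is used only when $R>R_\mu$.

**Theorem 4.2 (Optimality).** *For every $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, with the following properties. Let $i\in\{1,2\}$, $\rho\ge1$ and $\rho_i^2\ge C_\eta D$.*

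*(a) If $\sigma\le(1-\eta)\sigma_i$, then $(\mathrm{Cond}_i)$ holds, with a suitable $K$ when $i=1$.*

*(b) Let $\sigma=(1+\eta)\sigma_i$ and $\Omega=\mathcal B_R$. Assume $2r\le\min(R,R_\mu)$ if $i=1$, and $3\max(r,R_\mu)\le R$ if $i=2$. Then there are a smooth kernel and a sampling set that satisfy (3) and Assumption 4.1 with the given constants, and for which $P(r)>e^{-\rho^2/2}$.*

The proof is in Appendix D. We now turn from the worst kernel to an arbitrary one.

**Theorem 4.3 (Matching conditions for each kernel).** *Let $\rho>0$, $U_r\neq\emptyset$ and $\delta(r)>0$.*

*(a) We have $P(r)\le\Phi(-\rho)$ if $2\sigma\big(w(r)+\rho/\delta(r)\big)\le1$. In particular, this holds if*
$$\sigma\le\sigma_c(r)/3.$$

*(b) Let $\eta\in(0,1]$ and $r'>r$ with $U_{r'}\ne\emptyset$. Put $\xi=\inf\{d(x,x'):x\in U_{r'},\,x'\in\Omega\cap\mathcal B_r\}$ and assume that*
$$\eta\xi\ge5\sigma\sqrt H,\qquad H=D\ln\left(e+\frac{Lr}{\sigma\sqrt D}\right).\tag{7}$$
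*Then $P(r)\ge\Phi(-\rho)$ if*
$$\sigma>(1+\eta)\,\sigma_c(r').$$

*(c) Assume (6) and $\sigma<\mu\min(r,R_\mu)$. Then $P(r)\le\Phi(-\rho)$ if*
$$m(r-\sigma/\mu)\ge\sigma\Big(\rho+3+\sqrt{8D\ln(2LR/\sigma)}\Big).$$

Part (a) is a direct application of Gaussian concentration; the substance lies in (b) and (c).

In practice the guarantee must hold wherever the source is. Condition (7) can then be replaced by a condition on the confidence level alone. Let $\bar P(r)$ and $\bar w(r)$ be the suprema of $P(r)$ and $w(r)$ over $\bar x\in\Omega$, with $w(r)=0$ when $U_r=\emptyset$. Set
$$\bar\delta(r)=\inf_{\substack{x,x'\in\Omega\\ \|x-x'\|>r}}d(x,x'),\qquad \bar\sigma(r)=\min\left(\frac{\bar\delta(r)}{2\rho},\frac1{2\bar w(r)}\right),\qquad \kappa_r=\frac{2Lr}{\bar\delta(2r)}.$$

**Corollary 4.1 (Uniform guarantees).** *Let $2r<\operatorname{diam}\Omega$, $\bar\delta(r)>0$ and $\eta\in(0,1]$. Assume that $2\eta\rho\ge5\sqrt{D\ln(e+\kappa_r\rho/\sqrt D)}$. Then, for every $\sigma>0$,*
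$$\sigma\le\tfrac12\bar\sigma(r)\quad\Longrightarrow\quad\bar P(r)\le\Phi(-\rho)\quad\Longrightarrow\quad\sigma\le(1+\eta)\,\bar\sigma(2r).$$

The assumption on $\rho$ holds once $\rho^2$ exceeds a multiple, depending only on $\eta$, of $D\ln(e\kappa_r)$. Theorem 4.3 and Corollary 4.1 are proved in Appendix E.

### 4.3. The ideas behind the proofs

**Upper bounds.** The noise vectors that make $x$ a minimizer form a convex set. This set lies in a half-space whose normal is the vector $\nu_x$ attaining $J_N(x)$. Penalization makes $x\mapsto\nu_x$ Lipschitz, with no control on the curvature of $s$. A single Gaussian comparison then handles all these half-spaces together. No partition into annuli is needed, which is why $c$ and $I$ disappear.

**Lower bounds.** Take a perturbation that makes a distant point $x$ a minimizer, and move it a fraction $\eta$ of the way towards $s(x)$. Every competitor $x'$ now loses by at least $\eta\,d(x,x')^2/2$. Under (7), this advantage over $\mathcal B_r$ survives additional noise with probability at least $1/2$. A change of measure finishes the argument.

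### 4.4. Interpretations

**Comparison with (1).** We have $\sqrt{2\ln\kappa}\le\kappa$ and $\kappa R/R_\mu=\theta R/R_L$. Hence (1) implies the conditions of Theorem 4.1 as soon as $c$ exceeds a numerical constant. The admissible noise level gains factors of order $\kappa$ and $\theta$, up to logarithms.

**Exact thresholds.** Up to the slack in the radius, Theorem 4.3 locates the transition with constant $1$ in two regimes.

- If $\rho/\delta(r)\ll w(r)$, parts (a) and (b) place it at $\sigma=1/(2w)$.
- If $\rho^2\gg D\ln(2LR/\sigma)$, parts (b) and (c) place it at $\sigma=m/\rho$.

**The role of (7).** This condition involves neither $R$, $\theta$ nor $\rho$. Under (6), it holds with $r'=r+5\sigma\sqrt H/(\eta\mu)$, provided that $r'-r\le R_\mu$.

Some such condition is needed. Take $\bar x=0$ and $s(x)=(\mu x_1,Lx_2,\dots,Lx_D)$ on a large ball. As $L\to\infty$, we get $P(r)\to2\Phi(-\mu r/\sigma)$. Yet $\sigma_c(2r)=O(\mu r/\sqrt D)$, as one sees from points with $x_1=2r$ and $L\|(x_2,\dots,x_D)\|=2\mu r$.

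**What is not claimed.** Theorem 4.2 concerns the class defined by (3) and Assumption 4.1. Narrower classes may admit better constants. When (7) fails, Theorem 4.3(b) gives nothing, while [14, Thm. 4.2] may still apply.

### 4.5. Consequences

**Link with the Cramér-Rao bound.** Suppose that $h$ is $C^2$, that $\bar x$ is interior to $\Omega$, and that Assumption 4.1 holds. As $x\to\bar x$, the curve $t\mapsto s(\bar x+t(x-\bar x))$ has speed $(1+o(1))\|s(x)\|$. Since $\gamma$ is continuous at $1$,
$$m(r)\sim\delta(r)\sim r\sqrt{\lambda_{\min}(\ell_0''(\bar x))}\qquad(r\to0).$$
The condition $\sigma\rho\le m(r)$ thus asks $r$ to exceed $\rho$ Cramér-Rao standard deviations in the weakest direction, whatever the conditioning.

**Kernel design.** Corollary 4.1 suggests maximizing $\bar\sigma(r)$. Its first term penalizes flat peaks and high side lobes. Its second term penalizes the number of nearly independent false matches, and can be estimated by simulation.

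# Appendices

## A. Gaussian tools and proof of Proposition 3.1

We use two standard facts. If $X$ is a convex $b$-Lipschitz function of $g$ and $u>0$, then
$$\mathbb P(X\ge\mathbb EX+bu)\le\Phi(-u),\qquad \mathbb P(X\le\mathbb EX-bu)\le e^{-u^2/2}.\tag{A.1}$$
The first bound is Gaussian isoperimetry [2, Ch. 10], together with the fact that the median of $X$ is at most its mean [11]. The second is [2, Thm. 5.6].

Next, for every Borel set $E$ and every $\nu$, the Neyman-Pearson lemma gives
$$\mathbb P(\nu+\varepsilon\in E)\ge\Phi(u)\quad\Longrightarrow\quad\mathbb P(\varepsilon\in E)\ge\Phi(u-\|\nu\|/\sigma).\tag{A.2}$$

**Lemma A.1** (after Mourtada [13]). *Let $S\subset\mathbb R^D$, let $v:S\to\mathbb R^M$ be $b$-Lipschitz, and let $t>0$. Then*
$$\mathbb E\sup_{x\in S}\exp\left(\langle g,v(x)\rangle-\frac{\|v(x)\|^2}2-\frac{D\|x-\bar x\|^2}{2t^2}\right)\le\left(1+\frac{b^2t^2}D\right)^{D/2}.$$
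*In particular, if $S\subseteq\mathcal B_t$, then for every $u$,*
$$\mathbb P\Big(\sup_{x\in S}\big\{\langle g,v(x)\rangle-\tfrac12\|v(x)\|^2\big\}\ge u\Big)\le A(bt)\,e^{-u}.\tag{A.3}$$

*Proof.* By monotone convergence we may assume $S=\{x_1,\dots,x_n\}$. Let $X_i=\langle g,v(x_i)\rangle$ and $Y_i=b\langle g',x_i-\bar x\rangle$, where $g'$ is an independent standard Gaussian vector in $\mathbb R^D$. The matrix $C=\operatorname{Cov}Y-\operatorname{Cov}X$ satisfies $C_{ii}+C_{jj}-2C_{ij}\ge0$. For $\tau\in[0,1]$, put
$$V_i=\sqrt{1-\tau}\,X_i+\sqrt\tau\,Y_i,\qquad W_i=V_i-\tfrac12\operatorname{Var}V_i-\frac{D\|x_i-\bar x\|^2}{2t^2}.$$
For $\beta>1$, let $f(W)=(\sum_ie^{\beta W_i})^{1/\beta}$ and $\pi_i=e^{\beta W_i}/\sum_je^{\beta W_j}$. Then
$$\partial_if=f\pi_i,\qquad \partial_{ij}f=f\,\big(\beta\pi_i\mathbf 1_{i=j}+(1-\beta)\pi_i\pi_j\big).$$
Gaussian integration by parts gives
$$\begin{aligned}
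\frac{d}{d\tau}\mathbb Ef(W)&=\frac12\sum_{i,j}C_{ij}\,\mathbb E\partial_{ij}f-\frac12\sum_iC_{ii}\,\mathbb E\partial_if\\
&=\frac{\beta-1}4\,\mathbb E\Big[f\sum_{i,j}\pi_i\pi_j(C_{ii}+C_{jj}-2C_{ij})\Big]\ge0.
\end{aligned}$$
Letting $\beta\to\infty$ shows that $\mathbb E\max_ie^{W_i}$ is at least as large at $\tau=1$ as at $\tau=0$. At $\tau=1$, maximizing over all of $\mathbb R^D$ bounds it by
$$\mathbb E\exp\left(\frac{b^2\|g'\|^2}{2(b^2+D/t^2)}\right)=\left(1+\frac{b^2t^2}D\right)^{D/2}.$$
Markov's inequality gives (A.3). □

*Proof of Proposition 3.1.* Let $\Psi_x(\nu)=\|\nu\|^2+N\zeta(\nu,x)$. We have
$$\zeta(\nu,x)=\max_{x'\in\Omega}\big\{2\langle\nu,s(x')\rangle-\|s(x')\|^2\big\}-2\langle\nu,s(x)\rangle+\|s(x)\|^2,$$
which is convex in $\nu$. Hence $\Psi_x$ has a unique minimizer $\nu_x$, and
$$\Psi_x(\nu)\ge J_N(x)+\|\nu-\nu_x\|^2\qquad\text{for all }\nu.\tag{A.4}$$
Apply (A.4) to the pairs $(x,\nu_{x'})$ and $(x',\nu_x)$, and add. The maxima cancel, leaving
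$$\|\nu_x-\nu_{x'}\|^2\le N\langle\nu_x-\nu_{x'},\,s(x)-s(x')\rangle.$$
So $x\mapsto\nu_x$ is $NL$-Lipschitz.

Since $\zeta(\varepsilon,\hat x)=0$, inequality (A.4) at $(\hat x,\varepsilon)$ reads
$$J_N(\hat x)\le2\langle\varepsilon,\nu_{\hat x}\rangle-\|\nu_{\hat x}\|^2.$$
Lemma A.1 with $v(x)=\nu_x/\sigma$ completes the proof. □

## B. Proof of Proposition 3.2

**The extremal curve.** Fix $\varphi\in(0,\pi]$ and let $T=\lambda+\varphi$. Define a $C^1$ curve of unit speed by
$$G(t)=\begin{cases}(t-\lambda,\,-1),&0\le t\le\lambda,\\ (\sin(t-\lambda),\,-\cos(t-\lambda)),&\lambda\le t\le T.\end{cases}$$
Its chord $\Delta=G(T)-G(0)=(\lambda+\sin\varphi,\,1-\cos\varphi)$ has length $\chi$. The point $G(T)$ is a nearest point of the curve to the origin. Taking $c(u)=G(Tu)-G(0)$ and $\nu=-G(0)$ gives
$$\gamma(K_\varphi)\ge\chi/\sqrt{1+\lambda^2}.$$
For $\varphi=\pi$ this gives $\gamma(\pi/2)=2$. Together with (4), it settles all the claims for $K\ge\pi/2$. From now on, $\varphi<\pi$.

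**A quadratic form.** Put
$$a=\lambda(\sin\varphi-\varphi\cos\varphi)-(\varphi\sin\varphi+\cos\varphi-1).$$
By the definition of $\lambda$, we have $a\ge0$ and $a\lambda=0$. Let
$$k=\frac1{1-\cos\varphi+a},\qquad q=ka,\qquad p=k(\lambda\cos\varphi+\sin\varphi).$$
Then
$$1-q=k(1-\cos\varphi),\qquad p\varphi+q=k(\lambda\sin\varphi+1-\cos\varphi)\le1+\lambda\cot(\varphi/2).\tag{B.1}$$
Also $p>0$. This is clear if $\lambda=0$, and follows from (B.1) with $q=0$ otherwise.

For a Lipschitz function $f:[0,T]\to\mathbb R$, define
$$Q(f)=f(0)^2+p\int_0^Tf'^2+p\int_\lambda^T\big(f(T)^2-f^2\big)+q\big(f(T)^2-f(0)^2\big)-k\big(f(T)-f(0)\big)^2.$$
We claim that $Q\ge0$.

We have $G''=-\mathbf 1_{[\lambda,T]}G$ almost everywhere. Applying the bilinear form of $Q$ to each coordinate of $G$ and integrating by parts gives
$$Q(G,f)=f(0)\big[(1-q)G(0)-pG'(0)+k\Delta\big]+f(T)\big[pG'(T)+(p\varphi+q)G(T)-k\Delta\big].$$
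The first bracket vanishes by (B.1), since $G(0)=(-\lambda,-1)$ and $G'(0)=(1,0)$. The second vanishes because
$$\Delta=(\lambda\cos\varphi+\sin\varphi)\,G'(T)+(\lambda\sin\varphi+1-\cos\varphi)\,G(T).$$
Both coordinates of $G$ therefore lie in the kernel of $Q$.

Moreover, $\det(G(0),G(T))=p/k\ne0$. After subtracting from $f$ a combination of the coordinates of $G$, we may assume $f(0)=f(T)=0$.

Let $j(t)=t$ on $[0,\lambda]$ and $j(t)=\lambda\cos(t-\lambda)+\sin(t-\lambda)$ on $[\lambda,T]$. This $C^1$ function solves $j''=-\mathbf 1_{[\lambda,T]}j$. It is positive on $(0,T]$, since $j(T)=p/k>0$ and $\varphi<\pi$. Jacobi's classical integration by parts yields
$$Q(f)=p\left(\int_0^Tf'^2-\int_\lambda^Tf^2\right)=p\int_0^T\Big(f'-\frac{j'}{j}f\Big)^2\ge0.$$
The boundary term at $0$ vanishes because $f(t)=O(t)$. This proves the claim.

**Conclusion.** Summing $Q=0$ over the two coordinates of $G$, and using $q\lambda=0$, gives
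$$k\chi^2-pT=1+\lambda^2.$$
Let $c$ be a curve on $[0,1]$ starting at $0$, with speed at most $K_\varphi\|c(1)\|$. Let $\nu$ be arbitrary. Sum the inequality $Q\ge0$ over the coordinates of $t\mapsto c(t/T)-\nu$, whose speed is at most $\|c(1)\|/\chi$. We obtain
$$\|\nu\|^2+(p\varphi+q)\max_u\big(\|c(1)-\nu\|^2-\|c(u)-\nu\|^2\big)\ge\frac{1+\lambda^2}{\chi^2}\|c(1)\|^2.\tag{B.2}$$

If $c(1)$ is a nearest point to $\nu$, the maximum is zero. This proves the formula for $\gamma(K_\varphi)$. Applying (B.2) to $c(u)=s(\bar x+u(x-\bar x))$ and using (B.1) proves (5).

Finally, $\chi/\sqrt{1+\lambda^2}$ is continuous in $\varphi$, equals $2$ at $\pi$, and is at most $(\lambda+\varphi)/\sqrt{1+\lambda^2}\le\sqrt{1+\varphi^2}$. Hence $\gamma(1)=1$ and the monotone function $\gamma$ has range $[1,2]$. It is therefore continuous. □

## C. Proof of Theorem 4.1

Set
$$u_1=\frac{\mu r}{\gamma(K)\sigma},\quad k_1=N(K)\gamma(K)\kappa,\qquad u_2=\frac{\mu R_\mu}{2\sigma},\quad k_2=\frac{\kappa R}{R_\mu}.$$
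The failure event is contained in $\mathcal E_1\cup\mathcal E_2$, where
$$\mathcal E_1=\{r<\|\hat x-\bar x\|\le R_\mu\},\qquad\mathcal E_2=\{\|\hat x-\bar x\|>R_\mu\}.$$
When $(\mathrm{Cond}_i)$ is omitted, $\mathcal E_i$ is empty. Otherwise $k_i\ge1$ and $u_i\ge2\sqrt D$.

On $\mathcal E_1$, Assumption 4.1 and (5) give
$$\frac{J_{N(K)}(\hat x)}{2\sigma^2}-\frac{D\|\hat x-\bar x\|^2}{2r^2}\ge(u_1^2-D)\frac{\|\hat x-\bar x\|^2}{2r^2}\ge\frac{u_1^2-D}2.$$
On $\mathcal E_2$, Assumption 4.1 and (4) give
$$\frac{J_{1/2}(\hat x)}{2\sigma^2}-\frac{D\|\hat x-\bar x\|^2}{2R^2}\ge\frac{u_2^2-D}2.$$
Proposition 3.1 and Markov's inequality yield
$$\mathbb P(\mathcal E_i)\le A(k_iu_i)\,e^{-u_i^2/2}.$$

Write $v=u_i/\sqrt D$ and $b=\sqrt{\rho^2/D+2\ln k_i}$, so that $(\mathrm{Cond}_i)$ reads $v\ge b+2$. The function $v^2-\ln(1+v^2)$ increases on $[0,\infty)$, and $\ln(1+v^2)$ is $1$-Lipschitz. Thus
$$v^2-\ln(1+v^2)\ge(b+2)^2-\ln5-b\ge b^2+4-\ln5.$$
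It follows that
$$2\ln\mathbb P(\mathcal E_i)\le D\big(1+2\ln k_i+\ln(1+v^2)-v^2\big)\le-\rho^2-D(3-\ln5).$$
Since $e^3>20$, we have $3-\ln5>\ln4$. Hence $\mathbb P(\mathcal E_i)\le\frac12e^{-\rho^2/2}$ for $i=1,2$. □

## D. Proof of Theorem 4.2

### D.1. Part (a)

Choose $K_0>1$ with $\gamma(K_0)\le1+\eta/2$, and take $K=\max(\kappa,K_0)$. Then $\gamma(K)\le(1+\eta/2)\gamma(\kappa)$, and $N(K)\gamma(K)$ is bounded in terms of $\eta$.

The right side of $(\mathrm{Cond}_1)$ is thus at most $(1+\eta/2)\gamma(\kappa)\sigma(\rho_1+C'_\eta\sqrt D)$, with $C'_\eta$ depending only on $\eta$. For large $C_\eta$, this is at most $(1+\eta)\gamma(\kappa)\sigma\rho_1\le\mu r$. Likewise, the right side of $(\mathrm{Cond}_2)$ is at most $2(1+\eta)\sigma\rho_2\le\mu R_\mu$.

### D.2. Part (b): a reduction

Take $\bar x=0$. Every smooth map $F:\mathbb R^D\to\mathbb R^M$ with $F(0)=0$ coincides on $\mathcal B_R$ with the map $s$ of some kernel. Indeed, choose points $z_m$ at mutual distances larger than $2R+2$. Let $\psi$ be a smooth cutoff equal to $1$ on $\mathcal B_R$ and supported in $\mathcal B_{R+1}$, and set $h(z)=\sum_m(\psi F_m)(z_m-z)$. It therefore suffices to construct $F$.

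Let $\tau=\eta/10$. Put $(t,a)=(r,\mu r)$ if $i=1$ and $(t,a)=(R,\mu R_\mu)$ if $i=2$. With $k=Lt/a$, we have $\rho_i^2=\rho^2+2D\ln k$.

### D.3. The cases $i=2$, or $i=1$ and $\kappa\ge64/\tau$

In these cases $\sigma=(1+\eta)a/(2\rho_i)$.

**The construction.** Let $f$ be smooth, concave and nondecreasing, with $f(u)=\mu u$ for $u\le R_\mu$ and $f$ constant for $u\ge(1+\tau)R_\mu$. Then $0\le f'(u)\le f(u)/u\le\mu$.

Given smooth functions $\alpha_1,\dots,\alpha_n$ with disjoint supports and vanishing on $\mathcal B_r$, put $\alpha=\sum_j\alpha_j$ and
$$F(x)=f(\|x\|)\Big(\cos\alpha(x)\,\frac x{\|x\|},\ \sin\alpha_1(x),\dots,\sin\alpha_n(x)\Big)\in\mathbb R^{D+n}.$$
This map is linear near $0$ and smooth. Since $\|F(x)\|=f(\|x\|)$, Assumption 4.1 holds. Splitting a vector $v$ into radial and tangential parts, we have
$$\|F'(x)v\|^2\le f'^2\|v_{\rm rad}\|^2+\frac{f^2}{\|x\|^2}\|v_{\rm tan}\|^2+f^2\langle\nabla\alpha,v\rangle^2.\tag{D.1}$$

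We now choose the $\alpha_j$ so that $F$ is $L$-Lipschitz and there are $n\ge(\tau k/64)^D$ points $x_j\in U_r$ with
$$\alpha_j(x_j)=\pi/2,\qquad a_j:=f(\|x_j\|)\in[a,(1+\tau)a].$$

*If $k\ge64/\tau$.* Consider the shell $r<\|x\|<(1+\tau)r$ when $i=1$, and $(1-\tau)R<\|x\|<R$ when $i=2$. On it, $a\le f\le(1+\tau)a$ and $f/\|x\|\le2L/k\le L/2$.

The shell contains an open ball of radius $\tau t/2$. Let $\beta=8t/k\le\tau t/8$, and take a maximal $2\beta$-separated set $\{x_j\}$ in the concentric ball of radius $\tau t/4$. Comparing volumes gives $n\ge(\tau k/64)^D$.

Choose $\alpha_j$ supported in the open ball of radius $\beta$ around $x_j$, with $\alpha_j(x_j)=\pi/2$ and $\|\nabla\alpha_j\|\le2/\beta$. Then $f\|\nabla\alpha\|\le L/2$, and (D.1) shows that $F$ is $L$-Lipschitz.

*If $i=2$ and $k<64/\tau$.* Take $n=1$. Let $\alpha_1$ be radial, equal to $0$ for $\|x\|\le0.4R$ and to $\pi/2$ for $\|x\|=R$, with slope at most $2.7/R$. For $\|x\|\ge0.4R$ we have $f'=0$ and $f\|\nabla\alpha\|\le1.1\cdot2.7\,\mu/3<\mu$. By (D.1), $F$ is $\mu$-Lipschitz. Let $x_1$ be any point of norm $R$.

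**The failure probability.** Write $g=(g_0,g_1,\dots,g_n)$ with $g_0\in\mathbb R^D$. The MLE maximizes $2\langle\varepsilon,F(x)\rangle-\|F(x)\|^2$. This function is at most $\sigma^2\|g_0\|^2$ on $\mathcal B_r$, and equals $2\sigma a_jg_j-a_j^2$ at $x_j$.

Failure therefore occurs if $\|g_0\|^2\le10D$ and some $g_j$ exceeds $a_j/(2\sigma)+5D\sigma/a_j$. For $C_\eta\ge100/\eta$,
$$\frac{a_j}{2\sigma}+\frac{5D\sigma}{a_j}\le\frac{1+\tau}{1+\eta}\rho_i+\frac{5D}{\rho_i}\le(1-0.4\eta)\rho_i.$$
For large $C_\eta$, we have $\Phi(-(1-0.4\eta)\rho_i)\ge\exp(-(1-\eta/2)\rho_i^2/2)$, and so
$$n\,\Phi\big(-(1-0.4\eta)\rho_i\big)\ge\exp\left(-\frac{\rho^2}2+\frac{\eta\rho_i^2}4-D\ln\frac{64}\tau\right)\ge10p,\qquad p=e^{-\rho^2/2}.$$
Independence and Markov's inequality give $P(r)\ge0.9(1-e^{-10p})$. By concavity, this exceeds $p$ for $0<p\le e^{-1/2}$.

### D.4. The case $i=1$ and $\kappa<64/\tau$

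Suppose that no $C_\eta$ works. Then the conclusion fails along a sequence of parameters with $\rho_1^2/D\to\infty$ and $\kappa\to\kappa_\infty<\infty$. Rescale so that $\mu=r=1$. Along the sequence,
$$\rho_1/\rho\to1,\qquad\sigma=\frac{1+\eta}{\gamma(\kappa)\rho_1},\qquad\sigma^2D\to0.$$

**The construction.** We build a fixed vector $\nu\in\mathbb R^2$ and a fixed smooth curve $c:\mathbb R\to\mathbb R^2$. The curve has $c(0)=0$, is $\kappa$-Lipschitz for all late terms of the sequence, and satisfies
$$\|c(u)\|\ge|u|,\qquad\|\nu\|\le\frac{(1+\tau)^3}{\gamma(\kappa_\infty)},\qquad\|\nu-c(1+\tau)\|<\min_{|u|\le1}\|\nu-c(u)\|.\tag{D.2}$$
If $\kappa_\infty=1$, take $c(u)=(u,0)$ and $\nu=(1+\tau,0)$.

Otherwise, choose $\varphi<\pi$ with $K_\varphi<\kappa_\infty$ and $\gamma(K_\varphi)\ge\gamma(\kappa_\infty)/(1+\tau)$. With the notation of Appendix B, let $\Gamma=G-G(0)$. The function $\|\Gamma\|$ is $C^1$ and linear on $[0,\lambda]$. On $(\lambda,T)$, we have $\|\Gamma\|^2=\lambda^2+2-2j'$, $j^2+j'^2=1+\lambda^2$ and $j'\le1$. Hence
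$$\|\Gamma\|''=-\frac{(1-j')(1+\lambda^2-j')}{\|\Gamma\|^3}\le0.$$
So $\|\Gamma\|$ is concave, and $\|\Gamma(u)\|\ge\chi u/T$ on $[0,T]$. Set
$$c(u)=\frac{1+\tau}\chi\,\Gamma\Big(\frac{Tu}{1+\tau}\Big)\qquad\text{for }0\le u\le1+\tau.$$
Extend it by $(K_\varphi u,0)$ for $u<0$ and by $u\,c(1+\tau)/(1+\tau)$ for $u>1+\tau$. This curve is $K_\varphi$-Lipschitz and satisfies $\|c(u)\|\ge|u|$.

The vector $\nu_0=-(1+\tau)G(0)/\chi$ has norm $(1+\tau)/\gamma(K_\varphi)$. Among the points $c(u)$ with $u\le1+\tau$, the point $c(1+\tau)$ is a nearest one to $\nu_0$. Put $\nu=(1-\tau)\nu_0+\tau c(1+\tau)$. Then $\|\nu\|\le(1+\tau)\|\nu_0\|$, and for $|u|\le1$,
$$\|\nu-c(u)\|^2-\|\nu-c(1+\tau)\|^2\ge\tau\|c(u)-c(1+\tau)\|^2>0.$$
This gives (D.2).

To make $c$ smooth, mollify it and subtract the value at $0$. Since $c$ is Lipschitz, and $C^1$ near $0$, this changes $c(u)$ by $o(1)|u|$ uniformly in $u$. Multiplying by a factor slightly larger than $1$ restores $\|c(u)\|\ge|u|$. The strict inequality in (D.2) is preserved, and the Lipschitz constant stays below $\kappa_\infty$.

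**The failure probability.** Let $F(x)=(c(x_1),x_2,\dots,x_D)$, and write $\varepsilon=(\varepsilon',\varepsilon'')\in\mathbb R^2\times\mathbb R^{D-1}$. This map satisfies (3) and Assumption 4.1 for all late terms.

By (D.2), there are a fixed disc $V$ around $\nu$ and a fixed $b>0$ with the following property. If $\varepsilon'\in V$ and $\|\varepsilon''\|^2<b$, then $\ell_\varepsilon$ is smaller at $(1+\tau,0,\dots,0)\in\Omega$ than anywhere in $\mathcal B_1$.

The event $\|\varepsilon''\|^2<b$ has probability tending to $1$. The disc $V$ contains a fixed nonempty open set on which the density of $\varepsilon'$ is at least $(2\pi\sigma^2)^{-1}e^{-\|\nu\|^2/(2\sigma^2)}$. As $\sigma\to0$, we eventually get $P(1)\ge e^{-\|\nu\|^2/(2\sigma^2)}$. Finally,
$$\limsup\frac{\|\nu\|}{\sigma\rho}\le\frac{(1+\tau)^3}{1+\eta}<1.$$
Thus $P(1)>e^{-\rho^2/2}$ for late terms, a contradiction. □

## E. Proofs of Theorem 4.3 and Corollary 4.1

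The variable $X_r=\sup_{x\in U_r}\langle g,s(x)\rangle/\|s(x)\|^2$ is a convex $1/\delta(r)$-Lipschitz function of $g$, with mean $w(r)$.

The difference $\ell_\nu(x')-\ell_\nu(x)$ is affine in $\nu$. For $\nu'=(1-\eta)\nu+\eta s(x)$, this gives
$$2\ell_{\nu'}(x')-2\ell_{\nu'}(x)=(1-\eta)\big(2\ell_\nu(x')-2\ell_\nu(x)\big)+\eta\,d(x,x')^2.\tag{E.1}$$

### E.1. Part (a)

If $\hat x\in U_r$, then $\ell_\varepsilon(\hat x)\le\ell_\varepsilon(\bar x)$ implies $X_r\ge1/(2\sigma)\ge w(r)+\rho/\delta(r)$. By (A.1), this has probability at most $\Phi(-\rho)$.

If $\sigma\le\sigma_c(r)/3$, then $2\sigma w(r)\le1/3$. Since $m(r)\le\delta(r)$, we also have $2\sigma\rho/\delta(r)\le2/3$.

### E.2. Part (b)

Note that $H\ge1$ and $\ln A(Lr/\sigma)\le3H/2$. There are two cases.

**Case 1: $\sigma\rho>(1+\eta)m(r')$.** Choose $\nu$ with $(1+\eta)\|\nu\|\le\sigma\rho$ such that $\ell_\nu$ has a minimizer $x\in U_{r'}$. Then $\|s(x)-\nu\|\le\|\nu\|$. So $\nu'=(1-\eta)\nu+\eta s(x)$ satisfies $\|\nu'\|\le\sigma\rho$.

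Let $E$ be the set of noise vectors $\omega$ such that $\ell_\omega(x)<\min_{\Omega\cap\mathcal B_r}\ell_\omega$. If $\nu'+\varepsilon\notin E$, then (E.1) provides $x'\in\Omega\cap\mathcal B_r$ with
$$2\langle\varepsilon,s(x')-s(x)\rangle\ge\eta\,d(x,x')^2.$$
For $v(x')=\eta(s(x')-s(x))/(2\sigma)$, this says $\langle g,v(x')\rangle\ge\|v(x')\|^2$. Hence
$$\langle g,v(x')\rangle-\tfrac12\|v(x')\|^2\ge\frac{\eta^2\xi^2}{8\sigma^2}\ge\frac{25H}8.$$
By (A.3), this has probability at most $\exp(3H/2-25H/8)<1/2$. Thus $\mathbb P(\nu'+\varepsilon\in E)\ge1/2$, and (A.2) gives
$$P(r)\ge\mathbb P(\varepsilon\in E)\ge\Phi(-\rho).$$

**Case 2: $2\sigma w(r')>1+\eta$.** Here we use only the inequality $\eta\delta(r')\ge5\sigma\sqrt H$. It follows from (7), since $\delta(r')\ge\xi$. By (A.1),
$$\mathbb P(2\sigma X_{r'}\le1+\eta/2)\le\exp\left(-\frac{\eta^2\delta(r')^2}{32\sigma^2}\right)\le e^{-25/32}.$$
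Outside this event, some $x\in U_{r'}$ satisfies $2\langle\varepsilon,s(x)\rangle-\|s(x)\|^2>\eta\delta(r')^2/2$.

On the other hand, (A.3) with $v=s/\sigma$ gives
$$\mathbb P\Big(\sup_{\Omega\cap\mathcal B_r}\big\{2\langle\varepsilon,s\rangle-\|s\|^2\big\}\ge\tfrac12\eta\delta(r')^2\Big)\le e^{3H/2-25H/4}\le e^{-19/4}.$$
Therefore $P(r)\ge1-e^{-25/32}-e^{-19/4}>1/2>\Phi(-\rho)$.

### E.3. Part (c)

Let $b=LR/\sigma>1$ and $N=b^3$. Fix $x\in U_r$, and let $\nu$ attain $J=J_N(x)$. By (4), $J\le b^2\sigma^2$. Moreover,
$$\|s(x)-\nu\|^2\le\|\nu\|^2+\zeta(\nu,x)\le J.$$
The vector $\nu'=(1-1/b)\nu+s(x)/b$ therefore satisfies $\|\nu'\|\le\sqrt J+\sigma$.

Let $x'$ minimize $\ell_{\nu'}$. By (E.1) with $\eta=1/b$,
$$d(x,x')^2\le b\,\zeta(\nu,x)\le bJ/N\le\sigma^2.$$
Since $\sigma<\mu R_\mu$, condition (6) gives $\|x-x'\|\le\sigma/\mu$. So $x'\in U_{r-\sigma/\mu}$, and $m(r-\sigma/\mu)\le\sqrt J+\sigma$.

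The hypothesis now implies
$$J_N(x)/\sigma^2\ge(\rho+2)^2+8D\ln(2b)\qquad\text{for all }x\in U_r.$$
Apply Proposition 3.1 with $t=R$, and use $2\ln A(b^4)\le8D\ln(2b)$. We get
$$P(r)\le e^{-(\rho+2)^2/2}\le\frac{e^{-(\rho+1)^2/2}}{\sqrt{2\pi}}\le\Phi(-\rho).\qquad\square$$

### E.4. Proof of Corollary 4.1

The first implication follows from part (a), applied at every $\bar x$.

Now suppose that $\bar P(r)\le\Phi(-\rho)$, and let $x,x'\in\Omega$ satisfy $\|x-x'\|>2r$. The event $\|\hat x-x'\|\le r$ has probability at least $\Phi(\rho)$ when the source is $x'$, and at most $\Phi(-\rho)$ when it is $x$. By (A.2), $d(x,x')\ge2\sigma\rho$. Hence
$$u:=\frac{\bar\delta(2r)}{2\sigma}\ge\rho.$$

The function $u\mapsto u^2/\ln(e+\kappa_ru/\sqrt D)$ is increasing, and $\kappa_ru=Lr/\sigma$. The assumption on $\rho$ therefore gives $\eta\bar\delta(2r)\ge5\sigma\sqrt H$.

If $2\sigma w(2r)>1+\eta$ for some $\bar x$, then Case 2 of Section E.2 with $r'=2r$ would give $P(r)>1/2$, a contradiction. So $2\sigma\bar w(2r)\le1+\eta$. Together with $u\ge\rho$, this gives $\sigma\le(1+\eta)\bar\sigma(2r)$. □
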